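\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Simple Approximation Algorithm for Multi-Antennae Largest Weight Data Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile client with $\delta$ antennae listens to $m$ broadcast channels for $T$ time slots, and an antenna loses one slot whenever it changes channel. The $\delta$-antennae largest weight data retrieval ($\delta$ALWDR) problem asks for a heaviest set of data items that the client can download. The main theorem of Guo, Shen and Zhu states that ratio $1-\frac1e-\epsilon$ is achievable in time $O(2^{1/\epsilon}\frac1\epsilon m^7T^{3.5}L)$, where $L$ is the input length. We give a short, self-contained proof of this theorem, consisting of one recurrence and one greedy rule and using no linear programming. The algorithm is deterministic, treats every $\delta$ alike, and needs only $O(2^{1/\epsilon}\delta mT)$ arithmetic operations.
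\end{abstract}

\section{Introduction}

In wireless data broadcast, a base station sends public data over several parallel channels according to a known programme. A client usually has fewer antennae than there are channels, and retuning an antenna takes time, so the client must decide what to listen to. An item may be broadcast many times, but downloading it twice gains nothing. These repetitions are what makes the decision hard.

\subsection{Problem Statement}

The data items are the integers $1,\dots,n$, with nonnegative integer weights $w_1,\dots,w_n$. The \textbf{cell} $(j,t)$ holds the item $a_{j,t}$ broadcast on channel $j\le m$ in slot $t\le T$. An empty cell is regarded as holding an item of weight $0$. Two cells \textbf{conflict} if they are on different channels and in equal or adjacent slots, and one antenna can download any conflict-free set of cells. Equivalently, the antenna starts on any channel, and in each slot it either \textbf{downloads} from its current channel or \textbf{tunes} to some channel, possibly the same one.

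In $\delta$ALWDR we schedule $\delta$ antennae so as to maximize the total weight of the distinct items downloaded. The maximum is denoted by $\OPT$. We may assume $\delta\le m$ and $n\le mT$. For a weight vector $u$ and a set $S$ of items, $u(S)$ means $\sum_{i\in S}u_i$. Time is measured in arithmetic operations, as in the bound for Karmarkar's algorithm that is used in \cite{GSZ}.

Following \cite{GSZ}, an instance is \textbf{$\gamma$-separated} if vacant slots, in which nothing is broadcast, divide the other slots into \textbf{segments} of length at most $\gamma$. The problem on such instances is called $\delta$A$\gamma$LWDR. We pass to it by the standard shifting argument, as \cite{GSZ} does.

\begin{prop}\label{prop:shift}
For some $s\in\{0,\dots,\gamma\}$, vacating all slots $t\equiv s\pmod{\gamma+1}$ leaves a $\gamma$-separated instance with optimum at least $(1-\frac1{\gamma+1})\OPT$.
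\end{prop}
\begin{IEEEproof}
Take an optimal schedule that downloads no item twice. One of the $\gamma+1$ residue classes carries at most a $\frac1{\gamma+1}$ fraction of its weight.
\end{IEEEproof}

A \textbf{plan} for a segment is a set of items that one antenna can download within it; we store a plan together with the actions that realize it. A \textbf{task} is a pair of an antenna and a segment. Since antennae can retune in the vacant slots, a schedule for $\delta$A$\gamma$LWDR is just a free choice of one plan for each task.

\subsection{Related Works}

For $\delta=1$, Lu, Shi, Wu and Fu obtained ratio $\frac12$ by matching \cite{Lu12}, and then ratio $1-\frac1e-\epsilon$ with a factor $m^{O(1/\epsilon)}$ in the running time \cite{Lu14}. Guo, Shen and Zhu \cite{GSZ} gave the latter ratio for all $\delta$ in time $O(2^{1/\epsilon}\frac1\epsilon m^7T^{3.5}L)$. Their argument builds a layered graph, repeatedly duplicates parts of it to remove repeated items from paths, solves a flow LP, decomposes the flow, rounds it randomly and derandomizes. We know of no other proof of their theorem. Algebraic methods were applied to a different retrieval problem by Gao et al.\ \cite{Gao}.

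Our greedy rule is a variant of the \textsc{TabularGreedy} algorithm of Golovin, Krause and Streeter \cite{GKS}, a discrete relative of continuous greedy \cite{CCPV}. We compare the gain of a round with the gap remaining at its \emph{end}, as Badanidiyuru and Vondr\'ak \cite{BV} do.

Our recurrence belongs to the algebraic approach to finding paths begun by Koutis \cite{Koutis} and Williams \cite{Williams}. When unfolded, it weights each sequence of items by its squared Vandermonde determinant, a device of Brand, Dell and Husfeldt \cite{BDH}. Brand and Pratt \cite{BP} showed, using relations among the minors of a Hankel matrix, that such sums over sequences of length $k$ can be computed with exponential factor $\varphi^{2k}$, where $\varphi=\frac{1+\sqrt5}2$. Representative sets give the same or better factors by more elaborate constructions \cite{FLPS,SZ,Nederlof}. The bound $\varphi^{2k}$ is therefore not new, but here it follows from merely counting monomials. None of these results is assumed below.

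\subsection{Our Technique and Main Results}

We prove that for all $\delta$ and $\epsilon>0$, $\delta$ALWDR has a deterministic algorithm with ratio $1-\frac1e-\epsilon$ and time $O(2^{1/\epsilon}\delta mT)$ (Theorem \ref{thm:main}). This implies the main theorem of \cite{GSZ}.

There are two kinds of repetition to handle. Within one task, we remember the items already downloaded as the roots of a polynomial $Q$, so that a factor $Q(a)^2$ forbids downloading $a$ again. The obvious dynamic program then becomes a polynomial of low degree in the coefficients of $Q$, and it is small enough to write down. Between tasks, we discount each item by the probability that it is still missing and choose plans greedily. More antennae only mean more tasks.

Section II finds a heavy plan for one segment. Section III combines plans and proves the theorem, and Section IV concludes. The appendix, on which the theorem does not depend, obtains ratio $1-\frac1e$ for $\delta$A$\gamma$LWDR as a by-product.

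\section{An Algorithm for One Segment}

Fix a segment with slots numbered $1,\dots,k$, and give the items nonnegative integer weights $v_i$. Let $f_{t,j}(A)$ be the largest $v$-weight of items outside $A$ that can be downloaded in slots $t,\dots,k$ by an antenna that is on channel $j$ at the start of slot $t$. Then $f_{k+1,j}=0$, and with $a=a_{j,t}$,
\begin{equation}\label{eq:f}
f_{t,j}(A)=\max\Big\{v_a+f_{t+1,j}(A\cup\{a\}),\ \max_{1\le h\le m}f_{t+1,h}(A)\Big\},
\end{equation}
where the first option is omitted if $a\in A$.

There are too many sets $A$ to tabulate. Instead, for $Q(z)=q_0+q_1z+\dots+q_{t-1}z^{t-1}$ with indeterminate coefficients, define $F_{t,j}(Q)\in\mathbb Z[q_0,\dots,q_{t-1},x]$ by $F_{k+1,j}=1$ and, again with $a=a_{j,t}$,
\begin{equation}\label{eq:F}
F_{t,j}(Q)=x^{v_a}\,Q(a)^2\,F_{t+1,j}\big((z-a)Q\big)+\sum_{h=1}^mF_{t+1,h}(Q).
\end{equation}

\begin{lem}\label{lem:deg}
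Let $A$ be a set of fewer than $t$ items and let $Q_A=\prod_{i\in A}(z-i)$. Then $F_{t,j}(Q_A)$ is a nonzero polynomial in $x$ with nonnegative coefficients, and its degree is $f_{t,j}(A)$.
\end{lem}
\begin{IEEEproof}
Use downward induction from $t=k+1$. If $a\in A$, the first term of (\ref{eq:F}) vanishes. Otherwise $Q_A(a)^2>0$ and $(z-a)Q_A=Q_{A\cup\{a\}}$. Nonnegative coefficients cannot cancel, so taking degrees in (\ref{eq:F}) gives (\ref{eq:f}).
\end{IEEEproof}

Algorithm \ref{alg:plan} applies this to arbitrary weights, rounded so that the degree in $x$ stays small.

\begin{algorithm}[H]
\textbf{Input:} A segment of length $k$, weights $u_i\ge0$, and an integer $R\ge1$.

\textbf{Output:} A plan.
\begin{enumerate}
\item Let $U$ be the largest $u_i$ in the segment. If $U=0$, return the empty plan. Otherwise set $v_i:=\lfloor k(R+1)u_i/U\rfloor$ for the items of the segment.
\item For $t=k,\dots,1$, compute the coefficients of every $F_{t,j}$ by (\ref{eq:F}).
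\item Start on a channel $j$ maximizing $f_{1,j}(\emptyset)$ and follow a best option of (\ref{eq:f}) in each slot, reading the values of $f$ from Lemma \ref{lem:deg}. Return the resulting plan.
\end{enumerate}
\caption{\label{alg:plan}Computation of a heavy plan.}
\end{algorithm}

\begin{lem}\label{lem:plan}
Algorithm \ref{alg:plan} returns a plan $S$ with $u(S)\ge\frac R{R+1}u(S')$ for every plan $S'$. It runs in time $O(\varphi^{2k}k^{c}mR)$, where $c$ is an absolute constant.
\end{lem}
\begin{IEEEproof}
For the ratio, $S$ has maximum $v$-weight. A plan has at most $k$ items, so the rounding costs at most $U/(R+1)$ in $u$-weight. The best plan weighs at least $U$, because a single item is a plan.

For the time, induction on (\ref{eq:F}) shows that $F_{t,j}$ has degree at most $k^2(R+1)$ in $x$, and total degree at most $2(k+1-t)$ in the $t$ variables $q_0,\dots,q_{t-1}$. The number of possible monomials in these $t$ variables is thus
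\[
\binom{2k+2-t}{t}\le\varphi^{2k+2}.
\]
The inequality holds because $\binom{2k+2-t}{t}\varphi^{-(2k+2)}$ is a term in the binomial expansion of $(\varphi^{-1}+\varphi^{-2})^{2k+2-t}=1$.

To expand $F_{t+1,j}((z-a)Q)$, replace $q_l$ by $q_{l-1}-aq_l$ in $F_{t+1,j}$ for $l=0,1,\dots,t$ in this order, where $q_{-1}=0$, and then set $q_t=0$. Collect terms after each replacement. A replacement turns a monomial into at most $2k+1$ monomials, and it neither raises the degree nor adds a variable, so the above count remains valid throughout. The factor $Q(a)^2$ has at most $k^2$ terms, and the sum over $h$ is computed once for each $t$. Hence Step 2 makes $mk^{O(1)}$ passes over tables of $O(\varphi^{2k}k^2R)$ coefficients. The same holds for the $O(mk)$ evaluations in Step 3.
\end{IEEEproof}

\section{A Factor $1-\frac1e-\epsilon$ Approximation Algorithm for $\delta$ALWDR}

\subsection{A Greedy Algorithm for $\delta$A$\gamma$LWDR}

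Consider a $\gamma$-separated instance with tasks $g=1,\dots,K$, so that $K\le\delta T$. We keep a table with $K$ rows and $R$ columns, whose entries in row $g$ are plans for task $g$. The table describes a random schedule, in which every task independently takes a uniformly random entry of its row. If $N_{g,i}$ entries of row $g$ contain item $i$, put
\[
u_i=w_i\prod_{g=1}^K\Big(1-\frac{N_{g,i}}R\Big),\qquad V=\sum_{i=1}^n(w_i-u_i).
\]
The product is the probability that $i$ is missed, so $V$ is the expected weight of the random schedule.

\begin{algorithm}[H]
\textbf{Input:} An instance of $\delta$A$\gamma$LWDR and an integer $R\ge1$.

\textbf{Output:} A schedule.
\begin{enumerate}
\item Start with the empty plan in every entry.
\item Fill the table column by column. In an entry of row $g$, write the plan found by Algorithm \ref{alg:plan} for the segment of task $g$ and the current weights $u$.
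\item For each row in turn, overwrite the whole row with copies of one of its entries, chosen to make $V$ largest.
\item Return the plan left in each row.
\end{enumerate}
\caption{\label{alg:greedy}Greedy combination of plans.}
\end{algorithm}

\begin{lem}\label{lem:greedy}
Algorithm \ref{alg:greedy} has ratio $1-\frac1e-\frac2R$ for $\delta$A$\gamma$LWDR and runs in time $O(\varphi^{2\gamma}\gamma^cR^2\delta mT)$.
\end{lem}
\begin{IEEEproof}
Let $O_1,\dots,O_K$ be the plans of an optimal schedule for this instance, and let $O$ be their union. Let $u^r$ and $V_r$ be the values of $u$ and $V$ after $r$ columns have been filled.

Writing a plan $S$ into an empty entry lowers one factor of $u_i$ by $\frac1R$ for each $i\in S$. That factor was at most $1$, so $V$ grows by at least $u(S)/R$, where $u$ is the vector for which $S$ was chosen. The weights only decrease during Step 2. By Lemma \ref{lem:plan}, the entry in row $g$ and column $r$ therefore adds at least $u^r(O_g)/(R+1)$ to $V$. Summing over $g$ and using $V_r\ge w(O)-u^r(O)$, we get
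\[
V_r-V_{r-1}\ \ge\ \frac{u^r(O)}{R+1}\ \ge\ \frac{w(O)-V_r}{R+1}.
\]
Equivalently, $w(O)-V_r\le(1-\frac1{R+2})(w(O)-V_{r-1})$. Since $V_0=0$,
\[
w(O)-V_R\ \le\ e^{-1+\frac2{R+2}}\,w(O)\ \le\ \Big(\frac1e+\frac2R\Big)w(O).
\]
In Step 3, the current $V$ is the average of the $R$ values among which we choose, so $V$ never decreases. At the end no randomness is left, and $V$ is the weight of the output.

For the time, there are $RK$ calls of Algorithm \ref{alg:plan} and $O(R^2K)$ changes of an entry. Each change affects at most $2\gamma$ counters $N_{g,i}$. It can be reflected in $u$ and $V$ in time $O(\gamma)$, by storing for each item the number of its zero factors and the product of the others. The calls dominate, and Lemma \ref{lem:plan} gives the bound.
\end{IEEEproof}

\subsection{Extension to $\delta$ALWDR}

\begin{thm}\label{thm:main}
For every $\delta$ and every $\epsilon>0$, $\delta$ALWDR has a deterministic approximation algorithm with ratio $1-\frac1e-\epsilon$ and time $O(2^{1/\epsilon}\delta mT)$. In particular, the time is $O(2^{1/\epsilon}\frac1\epsilon m^7T^{3.5}L)$.
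\end{thm}
\begin{IEEEproof}
We may assume $\epsilon<\frac23$, as the ratio is negative otherwise. Set $\gamma=\lfloor\frac2{3\epsilon}\rfloor$ and $R=\lceil\frac{40}\epsilon\rceil$. Run Algorithm \ref{alg:greedy} on each of the $\gamma+1$ instances of Proposition \ref{prop:shift}, and return the best schedule. Since $\frac1{\gamma+1}<\frac32\epsilon$ and $\frac32(1-\frac1e)<0.95$, the ratio is at least
\[
\Big(1-\frac1e-\frac2R\Big)\Big(1-\frac1{\gamma+1}\Big)\ \ge\ 1-\frac1e-0.05\,\epsilon-0.95\,\epsilon .
\]
The time is $O(\varphi^{4/(3\epsilon)}\epsilon^{-c-3}\delta mT)$. As $\varphi^4<7$, we have $\varphi^{4/3}<2$, and so this is $O(2^{1/\epsilon}\delta mT)$.
\end{IEEEproof}

The numbers involved are of moderate length. The integers $R^Ku_i$ have $O(L+\delta T\log R)$ bits. Each application of (\ref{eq:F}) lengthens coefficients by $O(\gamma\log(m+n))$ bits, so the coefficients and their evaluations have $O(\gamma^2\log(m+n))$ bits. Restricting arithmetic to $L$-bit words would thus cost a factor of at most $(\delta T)^2\epsilon^{-O(1)}$, and the second bound of Theorem \ref{thm:main} would still hold.

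\section{Conclusion}

We have reproved the $1-\frac1e-\epsilon$ approximation of \cite{GSZ} for $\delta$ALWDR with a deterministic algorithm that uses $O(2^{1/\epsilon}\delta mT)$ arithmetic operations. Recurrence (\ref{eq:F}) takes the place of the auxiliary graphs, and a greedily filled table takes the place of the linear program and its flow decomposition. We do not know whether the dependence on $1/\epsilon$ can be made polynomial.

\section*{Appendix}

\subsection*{Ratio $1-\frac1e$ for $\delta$A$\gamma$LWDR}

On the way to its main theorem, \cite{GSZ} states that $\delta$A$\gamma$LWDR admits ratio $1-\frac1e$ in time $O(2^\gamma m^7T^{3.5}L)$. Our proof does not need this statement, but the same tools give the ratio. We match the time bound only with randomization; note that $T^4\le T^{3.5}L$, as the input lists the $T$ slots. Part (a) uses the familiar device of guessing one element of the optimum. Part (b) replaces squaring by random multipliers, as in \cite{BDH}.

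\begin{thm}
$\delta$A$\gamma$LWDR has (a) a deterministic algorithm with ratio $1-\frac1e$ and time $O(2.62^\gamma m^5T^4)$, and (b) a randomized algorithm with expected ratio $1-\frac1e$ and time $O(2^\gamma m^7T^4)$.
\end{thm}
\begin{IEEEproof}
(a) Set $R=9mT$. The heaviest item $d$ of an optimal schedule has $w_d\ge\OPT/(mT)$, and we may assume that the first antenna downloads it. Try all of the at most $mT$ possibilities for its cell, and keep the best result.

For each guess, give the guessed item weight $0$ and, in the first antenna's task for that segment only, empty the cells that conflict with the guessed cell. Run Algorithm \ref{alg:greedy}, whose analysis does not require different antennae to see the same cells. Then drop the downloads of emptied cells and add the guessed cell. The schedule is feasible, and for the right guess its weight is at least
\[
w_d+\Big(1-\frac1e-\frac2R\Big)(\OPT-w_d)\ \ge\ \Big(1-\frac1e+\frac1R\Big)\OPT,
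\]
because $w_d/e\ge3\,\OPT/R$. The time bound follows from Lemma \ref{lem:greedy} and $\varphi^2<2.62$.

(b) It suffices to replace Steps 2 and 3 of Algorithm \ref{alg:plan} by a procedure that takes time $O(2^km^3R)$ and returns a plan which has maximum $v$-weight with probability at least $1-\frac1{R^2K}$. The total time is then $O(2^\gamma m^7T^4)$. For the right guess, all $RK$ calls succeed with probability at least $1-\frac1R$, and $(1-\frac1R)(1-\frac1e+\frac1R)\ge1-\frac1e$.

First consider plans with at most $p$ items. For $0\le b\le p$ and $Q=q_0+\dots+q_bz^b$, put $G_{k+1,j,b}=1$ and
\[
G_{t,j,b}(Q)=\rho_{t,j,0}\,x^{v_a}Q(a)\,G_{t+1,j,b+1}\big((z-a)Q\big)+\sum_{h=1}^m\rho_{t,j,h}\,G_{t+1,h,b}(Q),
\]
where $a=a_{j,t}$ and the first term is omitted if $b=p$. When $G_{1,j,0}(1)$ is unfolded, each action sequence from channel $j$ with at most $p$ downloads contributes its own monomial of degree $k$ in the $\rho$'s. This monomial is multiplied by $x$ to the weight of the downloads, and by an integer that is nonzero exactly when no item is repeated. So for the best $j$, the degree in $x$ is the weight of the best plan with at most $p$ items.

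Now choose the $\rho$'s independently and uniformly from $\{1,\dots,kR^2K\}$. By the Schwartz--Zippel lemma \cite{Schwartz}, a nonzero polynomial of degree $k$ vanishes at such a point with probability at most $k/(kR^2K)$. If the leading coefficient survives, we start from a $G_{1,j,0}(1)$ of largest degree and follow a nonzero term of largest degree in each slot. A nonzero sum has a term of at least its own degree, so this yields a best plan with at most $p$ items. (If all $G_{1,j,0}(1)$ vanish, return the empty plan.)

The polynomial $G_{t,j,b}$ has degree at most $p-b$ in $q_0,\dots,q_b$, and hence at most $\binom{p+1}{b+1}\le2^{p+1}$ monomials in these variables. As in Lemma \ref{lem:plan}, the time is $O(2^pk^{c'}m^2R)$ for an absolute constant $c'$.

It remains to remove the factor $k^{c'}$. If $m\ge k^{c'}$, take $p=k$. Otherwise let $\ell=\min\{k,\lceil c'\log_2k\rceil\}$ and take $p=k-\ell$, so that $2^pk^{c'}=O(2^k)$. An action sequence with more than $p$ downloads tunes fewer than $\ell$ times. There are at most $m(km+1)^\ell=2^{O(\log^2k)}$ such sequences, so we also try all of them, in time $O(2^k)$, and return the best plan found.
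\end{IEEEproof}

\end{document}
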